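# Optimal Convex Surrogates for Binary Regression with General Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary regression models with a non-concave log-likelihood are usually fitted by minimizing a convex surrogate. We determine what this costs when the covariate distribution and the parameter are unrestricted. A link can be learned in this way if and only if it is a continuous distribution function that satisfies Feller's condition for the weak law of large numbers. For every Lipschitz link we find the minimax rate over all convex surrogates, up to one logarithmic factor, and give a loss that attains it. For the Student link with $\nu>1$ degrees of freedom the rate is $(d/n)^{1-1/\nu}$ instead of $d/n$. For the Cauchy link the worst-case error does not tend to zero. The lower bounds hold under class weighting and monotone recalibration. We also compute the exact minimax asymptotic efficiency of convex surrogates relative to maximum likelihood.

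## 1 Introduction

Estimating the probability of a binary outcome from covariates is a basic task in credit scoring, advertising and medicine. The standard model is $\mathbb P(Y=1\mid X=x)=F(\theta_*^Tx)$ for a monotone link $F$. Logistic and probit links make surprising outcomes exponentially unlikely far from the decision boundary. When such outcomes do occur, heavier-tailed links such as the Student, Cauchy and extreme value links are preferred [2, 13, 14].

The likelihood is then no longer log-concave, and the usual remedy is a convex surrogate. One can use the *matching loss*, whose derivative in the score $t$ is $F(t)-y$ [3]. One can also fit any convenient convex loss, possibly with class weights, and recalibrate the scores by isotonic regression [25].

Which convex surrogate is best, and how much does even the best one lose? Reid and Williamson [19] raised the first question and showed that two surrogates can be incomparable. For a correctly specified model the natural comparison is by worst-case estimation error. To our knowledge it has remained open which links can be learned by any convex surrogate, and at what rate. We answer both questions.

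**Contributions and Overview of Results.** We do the following.

1) Characterize the links that convex risk minimization can learn without distributional assumptions.

2) Determine the optimal rate for every Lipschitz link, up to a factor $\log(n/d)$, and give a surrogate that attains it.

3) Find the surrogate with the best worst-case asymptotic variance, and the exact value of that variance.

First, we introduce a modulus $\omega(m)$ of the link. It is the largest product of the sampling noise in $m$ labels and the length of a stretch on which the link varies by less than that noise. A matching loss with clipped tails has error essentially at most $\omega(n/d)$ (Proposition 1).

Second, we construct one distribution on which all convex surrogates have error at least of this order (Proposition 2). Convexity forces a loss to give rare labels a large weight. A chance fluctuation among those labels then reverses the fitted ranking of ordinary points, and no monotone recalibration can repair it. Theorems 1 and 2 combine the two bounds.

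Finally, we turn to fixed distributions. The best guarantee for the asymptotic variance is exactly $(1+R)^2/(4R)$ times the Cramér–Rao bound, where $R$ measures how far the hazard rates of $F$ are from monotone (Theorem 3). Section 6 works out examples. For the Student link with two degrees of freedom, convex methods need about $d/\epsilon^2$ samples to reach squared error $\epsilon$, although about $d/\epsilon$ suffice.

**Related Work.** The log-likelihood is concave when $F$ and $1-F$ are log-concave [18]. For other links, the convex Fisher-consistent losses were characterized in [5, 19]. Existing guarantees for the matching loss and its gradient methods restrict the problem. GLM-tron has squared error of order $\|\theta_*\|/\sqrt n$, up to logarithms, for Lipschitz links and covariates in the unit ball [12]. Other analyses use norm bounds or curvature conditions [1, 9]. Our upper bound needs none of these.

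On the negative side, Long and Servedio [15] showed that convex potentials fail for halfspaces with random label flips, and [16] extended this to more general losses. Those failures occur at the population level. Ours also cover links, such as the Student links, that have Fisher-consistent convex losses, and they give rates. The sensitivity of convex fits to high-leverage outliers is classical [6]. In our construction the model itself generates the outliers.

Optimal convex losses have been derived for linear regression [8] and for high-dimensional binary models with Gaussian covariates [21]. We treat binary responses under arbitrary covariate distributions.

Our upper bound uses one-sided exponential moments, as in the theory of fast rates [23]. Theorem 3 combines the Kantorovich-type bound for inexact weights [22] with an envelope in the manner of McShane [17].

**Notation.** We write $V(p)=p(1-p)$, $\operatorname{logit}p=\log(p/(1-p))$ and $t_+=\max(t,0)$. The length of an interval $I$ is $|I|$. The letter $C$ denotes a universal constant. The relation $\asymp$ hides constants that depend only on $F$.

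## 2 Problem Setup

A *link* is a nonconstant, nondecreasing, right-continuous function $F:\mathbb R\to[0,1]$ that takes some value in $(0,1)$. The link is known. We observe $n$ i.i.d. pairs $(X_i,Y_i)\in\mathbb R^d\times\{0,1\}$ with
$$\mathbb P(Y=1\mid X)=F(\theta_*^TX).$$
Both $\theta_*$ and the law of $X$ are arbitrary. The error of a predictor $f$ is
$$\mathcal E(f)=\mathbb E_X\big(f(X)-F(\theta_*^TX)\big)^2 .$$

A *surrogate* is a pair of convex functions $\ell_0,\ell_1:\mathbb R\to[0,\infty)$ such that, on some open interval, $\ell_0$ is strictly increasing and $\ell_1$ is strictly decreasing. This includes the logistic, hinge, exponential and square losses, with any class weights. We assume neither smoothness nor Fisher consistency.

A *convex learner* fixes a surrogate, which may depend on $(F,n,d)$, and computes a minimizer $\hat\theta$ of
$$L_n(\theta)=\sum_{i=1}^n\ell_{Y_i}(\theta^TX_i).$$
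It returns $\hat f(x)=\hat g(\hat\theta^Tx)$, where $\hat g:\mathbb R\to[0,1]$ is nondecreasing and may depend on the data. Ties may be broken in any way. If no minimizer exists, the learner returns a pointwise limit of such predictors along a minimizing sequence, with one continuous $\hat g$.

We study the minimax risk
$$\mathcal R_{n,d}(F)=\inf_{\text{convex learners}}\ \sup_{\theta_*,\ \text{law of }X}\ \mathbb E\,\mathcal E(\hat f).$$
For comparison, the non-convex least squares estimator has risk $O(d\log n/n)$ for every link, by standard VC theory [10, Chapters 9 and 11].

## 3 Proposed Estimator

For real $m\ge4$ and $p\in(0,1)$, put
$$\sigma_m(p)=\min\Big\{V(p),\sqrt{V(p)/m}\Big\},\qquad I_m(p)=\{t:|F(t)-p|\le\sigma_m(p)/2\}.$$
Scores in the interval $I_m(p)$ cannot be told apart reliably from $m$ labels. Define
$$\omega(m)=\sup_{p:\,V(p)\ge1/m}\sigma_m(p)\,|I_m(p)|,\qquad \bar\omega(m)=\sup_{m'\ge m}\omega(m').$$
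Both may be infinite. If $V(p)<1/m$, then $\sigma_m(p)=\sigma_{m'}(p)$ for $m'=1/V(p)$. Hence
$$\sigma_m(p)\,|I_m(p)|\le\bar\omega(m)\qquad\text{for all }p\in(0,1).\tag{1}$$

Suppose that $F$ is continuous, $m\ge5$ and $\bar\omega(m)<\infty$. By (1), $F(-\infty)=0$ and $F(\infty)=1$. Let $r_m\in[1/m,2/m]$ be the smaller root of $V(r)=1/m$. Choose $\tau_-<\tau_+$ with $F(\tau_-)=r_m$ and $F(\tau_+)=1-r_m$. Write $[t]$ for the point of $[\tau_-,\tau_+]$ nearest to $t$. The *clipped matching loss* is
$$\ell_0(t)=\int_{\tau_-}^{[t]}F(s)\,ds+(t-\tau_+)_+,\qquad \ell_1(t)=\int_{[t]}^{\tau_+}(1-F(s))\,ds+(\tau_--t)_+.\tag{2}$$
The derivative of $\ell_y$ is $-y$ below $\tau_-$, then $F(t)-y$, and $1-y$ above $\tau_+$. So (2) is a surrogate.

**Proposition 1 (Risk of the Clipped Matching Loss).** *Let $F$ be continuous, $k=n/d\ge20$, $m=k/\log k$ and $\bar\omega(m)<\infty$. For the loss (2), $L_n$ always has a minimizer $\hat\theta$. For any choice of minimizer, $\hat f(x)=F(\hat\theta^Tx)$ satisfies the following.*

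*(a) If $F$ is 1-Lipschitz, then $\mathbb E\,\mathcal E(\hat f)\le C\bar\omega(m)$.*

*(b) If $\omega(m')\to0$ as $m'\to\infty$, then $\mathbb E\,\mathcal E(\hat f)\to0$ as $k\to\infty$, uniformly over $\theta_*$ and the law of $X$.*

Any Lipschitz link can be made 1-Lipschitz by rescaling $\theta_*$.

## 4 Minimax Rates

**Failure of Convex Losses on Rare Labels.** Consider two strata with separate intercepts and a common slope. Stratum $A$ has ordinary probabilities and a small positive trend. Stratum $B$ has two widely separated points in some $I_m(p)$. With constant probability, the empirical trend in $B$ has the wrong sign. A good estimator would discount $B$. A convex loss cannot, because its derivative does not decay as a label becomes more surprising.

**Proposition 2 (A Common Hard Distribution).** *Let $d\ge3$, $\gamma\in(0,1]$, $m\ge\max\{320,16/\gamma^2\}$ and $dm\le n\le2dm$. Let $z_A<u_A$ satisfy $F(z_A)\le1-\gamma$ and $F(u_A)\ge\gamma$. Put $\delta=F(u_A)-F(z_A)$ and suppose that*
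$$(u_A-z_A)(\delta+m^{-1/2})\le10^{-7}\gamma\,\omega(m).\tag{3}$$
*Then there is a distribution in the model under which every convex learner has $\mathbb E\,\mathcal E(\hat f)\ge\delta^2/3072$.*

We can now state the main results.

**Theorem 1 (Learnable Links).** *Fix $d\ge3$ and a link $F$. Then $\mathcal R_{n,d}(F)\to0$ as $n\to\infty$ if and only if $F$ is continuous and*
$$t\,\big(F(-t)+1-F(t)\big)\to0\qquad\text{as }t\to\infty.\tag{4}$$

Condition (4) is Feller's criterion for the weak law of large numbers [7, Section VII.7], applied to a latent noise variable with distribution function $F$.

**Theorem 2 (Optimal Rate).** *Let $F$ be a 1-Lipschitz link. There are constants $c_F,k_F>0$ such that, for all $d\ge3$ and $k=n/d\ge k_F$,*
$$c_F\min\{1,\omega(k)\}\ \le\ \mathcal R_{n,d}(F)\ \le\ C\,\bar\omega(k/\log k).\tag{5}$$
*Moreover,*
$$c_F\min\{1,\bar\omega(k)\}\ \le\ \sup_{n'\ge n}\mathcal R_{n',d}(F)\ \le\ \min\{1,\ C\,\bar\omega(k)\log k\}.\tag{6}$$

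**Remark 1.** Tuning a ridge penalty does not help. Let $\hat\theta$ minimize $L_n(\theta)+\alpha\|\theta\|^2$, and predict with $F(\hat\theta^Tx)$. The lower bound in (5) still holds, even if $\alpha>0$ is chosen with knowledge of the sample and of $\theta_*$. See Appendix B.2.

## 5 Efficiency with a Convexity Constraint

The distribution in Proposition 2 changes with $n$. We now ask what convexity costs when the distribution is fixed.

**Assumption 1.** On a compact interval $J$ with nonempty interior, $F$ is continuously differentiable, $F'>0$ and $0<F<1$.

Let $\mathcal P_J$ be the set of models with bounded $X$, nonsingular $\mathbb E[XX^T]$, and $Z=\theta_*^TX$ in a compact subset of the interior of $J$.

A differentiable surrogate is Fisher consistent on $J$ if $F\ell_1'+(1-F)\ell_0'=0$ there. Equivalently, $\ell_y'=w\,(F-y)$ on $J$, where $w=\ell_0'-\ell_1'$. Convexity on $J$ means that $wF$ is nondecreasing and $w(1-F)$ is nonincreasing. We call a positive weight with these two properties *admissible*.

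The asymptotic covariance of the estimator is the sandwich matrix $\Sigma_w=\mathbf H^{-1}\mathbf G\mathbf H^{-1}$ [11], where
$$\mathbf H=\mathbb E[w(Z)F'(Z)XX^T],\qquad \mathbf G=\mathbb E[w(Z)^2V(F(Z))XX^T].$$
Maximum likelihood uses the weight $w_*=F'/V(F)$. For that weight, both matrices equal the Fisher information $\mathbf I$.

Let $h=F'/(1-F)$ be the hazard rate and $\rho=F'/F$ the reverse hazard rate. Set
$$R=\max_{s\le t,\ s,t\in J}\ \max\Big\{\frac{h(s)}{h(t)},\frac{\rho(t)}{\rho(s)}\Big\}.$$

**Theorem 3 (Exact Price of Convexity).** *Under Assumption 1, for $d\ge3$,*
$$\min_{w\text{ admissible}}\ \sup_{\mathcal P_J}\ \lambda_{\max}\big(\mathbf I^{1/2}\Sigma_w\mathbf I^{1/2}\big)=\frac{(1+R)^2}{4R}.$$
*The minimum is attained by*
$$w^\circ(t)=\max_{s\in J}\ \min\Big\{\frac{h(s)}{F(t)},\frac{\rho(s)}{1-F(t)}\Big\}.$$

**Remark 2.** We have $R=1$ exactly when $F$ and $1-F$ are log-concave on $J$. In that case $w^\circ=w_*$, which agrees with the classical condition of [18].

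## 6 Application to Robit Regression

Robit regression [14] uses the distribution function $F_\nu$ of Student's law with $\nu>0$ degrees of freedom. The case $\nu=1$ is the Cauchy link.

**Proposition 3 (Rates for Student Links).** *Let $d\ge3$ and let $n/d$ be large enough in terms of $\nu$. If $\nu>1$, then*
$$c_\nu\Big(\frac dn\Big)^{1-1/\nu}\le\mathcal R_{n,d}(F_\nu)\le C_\nu\Big(\frac{d\log(n/d)}n\Big)^{1-1/\nu}.$$
*If $\nu\le1$, then $\mathcal R_{n,d}(F_\nu)\ge c_\nu>0$. For every $\nu$, on $J=\{t:p\le F_\nu(t)\le1-p\}$ the value in Theorem 3 is of order $p^{-1/\nu}$ as $p\to0$.*

The exponent lost to convexity is thus the extreme value index $1/\nu$ of the link. The table compares these links with other examples. Its entries are verified in Appendix D.

| Link | Order of $\omega(m)$ | Best convex rate, up to a logarithm |
|---|---|---|
| Logistic, probit | $m^{-1}$ | $d/n$ |
| Student, $\nu>1$ | $m^{-1+1/\nu}$ | $(d/n)^{1-1/\nu}$ |
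| Continuous piecewise linear c.d.f. with bounded support and an interior plateau | $m^{-1/2}$ | $\sqrt{d/n}$ |
| Cauchy | $1$ | no convergence |
| Logistic with random label flips | $\infty$ | no convergence |

## 7 Discussion

One modulus of the link determines whether convex risk minimization can learn it and, for Lipschitz links, how fast. The clipped matching loss is optimal up to a factor $\log(n/d)$. We do not know whether this factor can be removed.

Our lower bounds concern a convex loss of a linear score, fixed before the data are seen. They are not computational lower bounds, and they do not cover methods that reweight points adaptively. It would be interesting to know how many rounds of reweighting restore the rate $d/n$.

# Supplementary Material

## A Additional Lemmas and Proofs for the Proposed Estimator

In this appendix $F$ is continuous, $m\ge5$, $\Omega=\bar\omega(m)<\infty$ and $\sigma=\sigma_m$. Continuity gives $\Omega>0$. The function $\sigma$ is 1-Lipschitz, since it composes the 1-Lipschitz maps $V$ and $v\mapsto\min\{v,\sqrt{v/m}\}$.

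By *symmetry* we mean replacing $F(t)$ with $1-F(-t)$ and $Y$ with $1-Y$. This leaves $\omega$ unchanged.

**Lemma 1 (Lengths of Score Intervals).** *Let $z<u$, with $p=F(z)$ and $q=F(u)$ in $(0,1)$.*

*(i) If $q-p\le\sigma(p)/2$, then $u-z\le\Omega/\sigma(p)$.*

*(ii) Otherwise, $u-z\le4\Omega\int_p^q\sigma(r)^{-2}dr$.*

*Proof.* Part (i) follows from (1).

For (ii), fix $t\in[z,u]$ and let $x=F(t)$. Then $\sigma(x)\le\sigma(p)+(q-p)\le3(q-p)$. So the set $\{r\in[p,q]:|r-x|\le\sigma(x)/3\}$ has length at least $\sigma(x)/3$. On this set, $\frac23\sigma(x)\le\sigma(r)\le\frac43\sigma(x)$, and therefore $t\in I_m(r)$. It follows that
$$\int_p^q\frac{\mathbf 1\{t\in I_m(r)\}}{\sigma(r)}\,dr\ge\frac14 .$$
Integrate over $t\in[z,u]$, exchange the integrals, and apply (1). ∎

On $(0,r_m]$ we have $\sigma(r)=V(r)\ge r/2$. Apply Lemma 1 with $u=\tau_-$, the case $F(z)=0$ being trivial, and use symmetry. This gives, for every $z$,
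$$F(z)(\tau_--z)_++(1-F(z))(z-\tau_+)_+\le16\,\Omega.\tag{7}$$
For $r_m\le p\le q\le1-r_m$ we have
$$\int_p^q\sigma(r)^{-2}dr=m(\operatorname{logit}q-\operatorname{logit}p).\tag{8}$$
In particular, either case of Lemma 1 gives
$$\tau_+-\tau_-\le8m\Omega\log m.\tag{9}$$

For $0<\epsilon<1$, let $\kappa(\epsilon)=\inf\{t-s:F(t)-F(s)\ge\epsilon\}$. This is positive because $F$ is uniformly continuous. Define
$$\Gamma(\delta)=\begin{cases}\delta\,\kappa(\delta/4)/10,&\delta>m^{-1/2},\\ 0,&\delta\le m^{-1/2},\end{cases}\qquad\qquad\lambda=\frac1{8m\Omega}.$$

**Lemma 2 (Exponential Moment).** *Let $z\in\mathbb R$, $u\in[\tau_-,\tau_+]$, $Y\sim\mathrm{Bernoulli}(F(z))$ and $\delta=|F(u)-F([z])|$. Then*
$$\log\mathbb E\exp\Big(-\lambda\int_{[z]}^u(F(t)-Y)\,dt\Big)\le\lambda\big(\Omega/8-\Gamma(\delta)\big).$$

*Proof.* The case $u=[z]$ is trivial, so by symmetry assume $u>[z]$. Then $z\le[z]$, so $F(z)\le p:=F([z])$. The expectation increases with the success probability of $Y$, so we may take $Y\sim\mathrm{Bernoulli}(p)$.

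Let $\pi(s)=pe^s/(1-p+pe^s)$, which is the derivative of $\log(1-p+pe^s)$. With $s_t=\lambda(t-[z])$, the left side equals
$$\lambda\int_{[z]}^u\big(\pi(s_t)-F(t)\big)\,dt.$$
Call $t$ *near* if $F(t)-p\le\sigma(p)/2$, and *far* otherwise.

For near $t$, Lemma 1(i) gives $t-[z]\le\Omega/\sigma(p)$. Since $\sigma(p)\ge1/m$, we get $s_t\le1/8$. Hence
$$\pi(s_t)-F(t)\le\pi(s_t)-p\le V(p)(e^{s_t}-1)\le2V(p)s_t.$$
So the near points contribute at most $\lambda V(p)\Omega^2/\sigma(p)^2=\Omega/8$ to the integral.

For far $t$, put $r=F(t)$. Lemma 1(ii) and (8) give $s_t\le\frac12(\operatorname{logit}r-\operatorname{logit}p)$. Therefore
$$r-\pi(s_t)\ \ge\ r-\frac{\sqrt{pr}}{\sqrt{pr}+\sqrt{(1-p)(1-r)}}\ =\ (r-p)\,\frac{\sqrt{V(r)}}{\sqrt{V(p)}+\sqrt{V(r)}}\ \ge\ 0.\tag{10}$$

Now suppose that $\delta>m^{-1/2}$, so that $\delta>2\sigma(p)$. The points $t$ with $r-p\in[\delta/4,\delta/2]$ are far, and they form an interval of length at least $\kappa(\delta/4)$. For these points $r\ge p$ and $1-r\ge(1-p)/2$, so $V(r)\ge V(p)/2$. The bound in (10) is then at least $\delta/(4+4\sqrt2)\ge\delta/10$. Thus the far points contribute at most $-\Gamma(\delta)$. ∎

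**Proof of Proposition 1.** Note that $k\ge20$ implies $5\le m\le k$.

*Step 1: existence.* Consider the vectors $s\in\mathbb R^n$ for which some $\theta$ satisfies

- $s_i\le\min(\theta^TX_i,\tau_+)$ whenever $Y_i=1$, and
- $s_i\ge\max(\theta^TX_i,\tau_-)$ whenever $Y_i=0$.

This set is a projection of a polyhedron, so it is closed. The function $\sum_i\ell_{Y_i}(s_i)$ is continuous and coercive on it, and so attains its minimum. The loss $\ell_1$ is nonincreasing and vanishes above $\tau_+$, and symmetrically for $\ell_0$. Hence a $\theta$ associated with a minimizing $s$ minimizes $L_n$.

*Step 2: the basic inequality.* Condition on the covariates. Put $z_i=\theta_*^TX_i$ and $u_i=\hat\theta^TX_i$. In the inequality $L_n(\hat\theta)\le L_n(\theta_*)$, drop the nonnegative hinge terms on the left. This gives
$$\sum_i\int_{[z_i]}^{[u_i]}(F(t)-Y_i)\,dt\le\sum_i\big\{Y_i(\tau_--z_i)_++(1-Y_i)(z_i-\tau_+)_+\big\}.\tag{11}$$
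By (7), the right side has mean at most $16n\Omega$.

*Step 3: discretization.* Choose a grid in $[\tau_-,\tau_+]$, containing $\tau_-$, such that rounding down changes $t$ by at most $\Omega$ and $F(t)$ by at most $1/m$. By (9), we can do this with $M\le8m\log m+m+2\le10m^2$ points.

For each $\theta$, round every $[\theta^TX_i]$ down to the grid. The resulting vector is determined by the $nM$ indicators $\mathbf 1\{\theta^TX_i\ge g\}$, where $g$ ranges over the grid. By Lemma 4(a) in Appendix B.3, the set $\mathcal N$ of these vectors has at most $(ekM)^d\le k^{5d}$ elements. It does not depend on the labels.

For $v\in\mathcal N$ let
$$S(v)=\sum_i\Big\{\Gamma\big(|F(v_i)-F([z_i])|\big)-\frac\Omega8-\int_{[z_i]}^{v_i}(F(t)-Y_i)\,dt\Big\}.$$
Lemma 2 and independence give $\mathbb Ee^{\lambda S(v)}\le1$. By Jensen's inequality,
$$\mathbb E\max_{v\in\mathcal N}S(v)\le\lambda^{-1}\log|\mathcal N|\le40\,m\Omega\,d\log k=40n\Omega.$$

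Let $v$ be the vector obtained from $\hat\theta$, and let $\delta_i=|F(v_i)-F([z_i])|$. Rounding changes each integral in (11) by at most $\Omega$. Therefore
$$\mathbb E\,\frac1n\sum_i\Gamma(\delta_i)\le\Big(40+\frac18+1+16\Big)\Omega\le58\,\Omega.\tag{12}$$
Clipping changes $F$ by at most $r_m\le2/m$, so $|F(u_i)-F(z_i)|\le\delta_i+5/m$.

*Step 4: from the sample to the population.* Let $e_\theta(x)=(F(\theta^Tx)-F(\theta_*^Tx))^2$ and $M'=\lceil m\rceil$. Consider the sets $\{e_\theta>j/M'\}$ for $\theta\in\mathbb R^d$ and $1\le j\le M'$.

For fixed $j$, each such set is the union of $\{x:\theta^Tx>b(x)\}$ and $\{x:\theta^Tx<b'(x)\}$, where $b$ and $b'$ do not depend on $\theta$. By Lemma 4(a), the whole family has at most $M'(2ek)^{2d}$ traces on $2n$ points.

Apply Lemma 4(b) with $\eta=1/m$ and average over $j$. Recall that $d\log k/n=1/m$. With probability at least $1-1/m$, every $\theta$ satisfies
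$$\mathbb E_Xe_\theta(X)\le\frac2n\sum_ie_\theta(X_i)+\frac Cm.$$
Since $e_\theta\le1$, it follows that
$$\mathbb E\,\mathcal E(\hat f)\le4\,\mathbb E\,\frac1n\sum_i\delta_i^2+\frac Cm.\tag{13}$$

*Step 5: conclusion.* If $F$ is 1-Lipschitz, then $\kappa(\epsilon)\ge\epsilon$, so $\delta^2\le40\,\Gamma(\delta)+1/m$. Also $\Omega\ge\sigma(1/2)^2=1/(4m)$. With (12) and (13), this proves (a).

For a general continuous $F$, any $\epsilon\in(0,1)$ and any $\delta\in[0,1]$,
$$\delta^2\le\epsilon^2+\frac1m+\frac{10\,\Gamma(\delta)}{\epsilon\,\kappa(\epsilon/4)}.$$
Under the hypothesis of (b), $\Omega\to0$ as $k\to\infty$. Use (12) and (13), let $k\to\infty$, and then let $\epsilon\to0$. ∎

## B Proofs for the Minimax Rates

### B.1 Proof of Proposition 2

Consider data $(T_i,Y_i)\in\mathbb R\times\{0,1\}$ split into nonempty strata $A$ and $B$. For a stratum $S$, let $\bar Y_S$ be its mean label and let $C_S=\sum_{i\in S}(Y_i-\bar Y_S)T_i$. For a surrogate $\ell$, define
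$$L(a,b,t)=\sum_{i\in A}\ell_{Y_i}(a+tT_i)+\sum_{i\in B}\ell_{Y_i}(b+tT_i).$$

**Lemma 3 (Slope Reversal).** *Let $\beta=\min(\bar Y_A,1-\bar Y_A)$. Suppose that $C_B<0$ and $2C_A\le\beta|C_B|$. Then for every surrogate there is $c>0$ such that*
$$L(a,b,t)\ge\inf_{a',b'}L(a',b',0)+ct\qquad\text{for all }a,b\in\mathbb R,\ t\ge0.$$

*Proof.* For $\epsilon>0$ define
$$\varphi_y(s)=\frac1{2\epsilon}\int_{s-\epsilon}^{s+\epsilon}\ell_y(v)\,dv+\epsilon s^2 .$$
These functions are differentiable and strongly convex. They satisfy $\varphi_y\ge\ell_y$ by Jensen's inequality, and $\varphi_y\to\ell_y$ pointwise as $\epsilon\to0$.

Choose $s_1<s_2<s_3$ with $\ell_0(s_1)<\ell_0(s_2)$ and $\ell_1(s_2)>\ell_1(s_3)$. Comparing derivatives with secant slopes gives a constant $w_0>0$ such that, for all small $\epsilon$,
$$\varphi_0'(s_2)\ge w_0,\qquad -\varphi_1'(s_2)\ge w_0.$$

Let $L^\epsilon$ be the objective built from $\varphi$, and let $(a_0,b_0)$ minimize $L^\epsilon(\cdot,\cdot,0)$. Put $w=\varphi_0'-\varphi_1'$. The two first-order conditions are equivalent to
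$$\varphi_y'(a_0)=w(a_0)(\bar Y_A-y),\qquad\varphi_y'(b_0)=w(b_0)(\bar Y_B-y),\qquad y\in\{0,1\}.\tag{14}$$
If $a_0\ge s_2$, then $w(a_0)\bar Y_A=\varphi_0'(a_0)\ge w_0$. Otherwise $w(a_0)(1-\bar Y_A)=-\varphi_1'(a_0)\ge w_0$. So $w(a_0)\ge w_0$, and likewise $w(b_0)\ge w_0$.

Next we compare the two weights. If $b_0\ge a_0$, then
$$w(b_0)\ge\varphi_0'(b_0)\ge\varphi_0'(a_0)=\bar Y_A\,w(a_0).$$
If $b_0<a_0$, then
$$w(b_0)\ge-\varphi_1'(b_0)\ge-\varphi_1'(a_0)=(1-\bar Y_A)\,w(a_0).$$
In both cases $w(b_0)\ge\beta w(a_0)$. By (14),
$$\partial_tL^\epsilon(a_0,b_0,0)=-w(a_0)C_A+w(b_0)|C_B|\ \ge\ \tfrac12w(b_0)|C_B|\ \ge\ \tfrac12w_0|C_B|=:c.$$
The other two partial derivatives vanish at this point. Convexity gives, for $t\ge0$,
$$L^\epsilon(a,b,t)\ge L^\epsilon(a_0,b_0,0)+ct\ge\inf L(\cdot,\cdot,0)+ct.$$
Let $\epsilon\to0$. ∎

**Proof of Proposition 2.**

*The distribution.* Let $Q>0$ be the left side of (3), and put $W=2\cdot10^6Q/\gamma$. Then $W<\omega(m)$. So there is $p$ with $V(p)\ge1/m$ such that $\sigma=\sqrt{V(p)/m}$ satisfies $\sigma|I_m(p)|>W$.

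Split $[p-\sigma/2,p+\sigma/2]$ into 42 equal parts, and take the part with the longest preimage under $F$. That preimage contains points $z_B<u_B$ with
$$u_B-z_B\ge\frac W{42\sigma},\qquad F(u_B)-F(z_B)\le\frac\sigma{42}.$$
Since $\sigma\le V(p)$, both $V(F(z_B))$ and $V(F(u_B))$ are at least $V(p)/2$.

Form $q=\lfloor d/3\rfloor\in[d/5,d/3]$ disjoint blocks of three coordinates. In each block place the four points
$$(1,0,z_A),\quad(1,0,u_A),\quad(0,1,z_B),\quad(0,1,u_B),$$
with zeros in all other coordinates. Let $X$ be uniform on these $4q$ points, and let $\theta_*$ equal $(0,0,1)$ in each block. The objective $L_n$ is a sum of functions of the form in Lemma 3, one for each block, in disjoint variables.

*The counts.* Fix a block. The number of observations at each of its points is binomial with mean in $[3m/4,5m/2]$. By Chebyshev's inequality, all four counts lie in $[m/2,3m]$ with probability at least $1-160/m\ge1/2$. Condition on covariates for which this holds.

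Write $\hat p(\cdot)$ for the frequency of positive labels at a point. If $N$ and $N'$ are the two counts in stratum $S$, then
$$C_S=\frac{NN'}{N+N'}\,(u_S-z_S)\big(\hat p(u_S)-\hat p(z_S)\big),\qquad\frac m4\le\frac{NN'}{N+N'}\le\frac{3m}2.$$

*Stratum A.* Each frequency has variance at most $1/(2m)$. With probability at least $3/4$, both frequencies are within $2/\sqrt m\le\gamma/2$ of their means. Then $C_A\le6mQ$. Each point holds at least $1/7$ of the stratum, so also $\beta\ge\gamma/14$.

*Stratum B.* Let $D=\hat p(z_B)-\hat p(u_B)$. Then $\mathbb ED\ge-\sigma/42$ and $\operatorname{Var}D\ge\sigma^2/3$.

A binomial variable with variance $v$ has kurtosis at most $3+1/v$. Here the number of positives at each point has variance at least $(m/2)V(p)/2\ge1/4$. So both frequencies have kurtosis at most 7, and by independence so does $D$.

Let $U=(D-\mathbb ED)/\sqrt{\operatorname{Var}D}$. Hölder's inequality gives $\mathbb E|U|\ge7^{-1/2}$, so $\mathbb EU_+\ge1/6$. The Paley–Zygmund inequality then gives $\mathbb P(U\ge1/12)\ge1/144$. On this event,
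$$D\ge\frac{\sigma}{12\sqrt3}-\frac\sigma{42}\ge\frac\sigma{42},\qquad\text{and so}\qquad -C_B\ge\frac{mW}{4\cdot42^2}.$$

*Conclusion.* The labels in the two strata are conditionally independent. So all of these events hold together with probability at least $\frac12\cdot\frac34\cdot\frac1{144}=\frac1{384}$. When they do,
$$\beta|C_B|\ge\frac{2\cdot10^6\,mQ}{14\cdot4\cdot42^2}>12mQ\ge2C_A,$$
and Lemma 3 applies.

Every minimizer therefore has slope $t\le0$ in this block, and every minimizing sequence has $\limsup t\le0$. The function $\hat g$ is nondecreasing, and in the second case it is uniformly continuous. In both cases
$$\hat f(1,0,u_A)\le\hat f(1,0,z_A).$$
The true probabilities differ by $\delta$ in the opposite direction. So the squared errors at these two points sum to at least $\delta^2/2$, and the block contributes at least $\delta^2/(8q)$ to $\mathcal E(\hat f)$. Summing expectations over the $q$ blocks gives $\delta^2/3072$. ∎

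### B.2 Proofs of Theorems 1 and 2

We first apply Proposition 2 to an arbitrary continuous link. Fix $z_0<z_1$ with $0<F(z_0)<F(z_1)<1$. Put
$$\gamma=\min\{F(z_0),1-F(z_1)\},\qquad\Delta=F(z_1)-F(z_0),\qquad\Lambda=2(z_1-z_0)/\Delta.$$
For $0<\delta\le\Delta$, the interval $[z_0,z_1]$ contains $\lfloor\Delta/\delta\rfloor\ge\Delta/(2\delta)$ consecutive intervals on each of which $F$ increases by exactly $\delta$. One of them, $[z_A,u_A]$, has length at most $\Lambda\delta$.

Take $\delta=c\min\{1,\sqrt{\omega(m)},\sqrt m\,\omega(m)\}$, with $c>0$ small in terms of $F$. Then (3) holds. So there is $c'>0$, depending only on $F$, such that for all large $m$,
$$\mathcal R_{n,d}(F)\ge c'\min\{1,\ \omega(m),\ m\,\omega(m)^2\}\qquad\text{whenever }dm\le n\le2dm.\tag{15}$$

**Proof of Theorem 1.** Suppose first that $F$ jumps by $\gamma>0$ at a point $u_A$. Since $F$ is right-continuous and takes a value in $(0,1)$, we have $\omega(m)>0$ for all large $m$. Take $m=n/d$, and take $z_A<u_A$ close enough to $u_A$ for (3) to hold. Proposition 2 gives $\mathcal R_{n,d}(F)\ge\gamma^2/3072$ for all large $n$.

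Now let $F$ be continuous. If $\omega(m)\to0$, Proposition 1(b) gives $\mathcal R_{n,d}(F)\to0$. If not, (15) with $n=\lceil dm\rceil$ shows that $\mathcal R_{n,d}(F)\not\to0$. It remains to show that $\omega(m)\to0$ is equivalent to (4).

If $\omega(m)\to0$, then (7) bounds the upper limits of $tF(-t)$ and $t(1-F(t))$ by $16\bar\omega(m)$ for every large $m$. This gives (4).

Conversely, assume (4). By symmetry it suffices to consider $p\le1/2$. Then $I_m(p)$ is contained in $\{t:p/2\le F(t)\le3/4\}$. Let $l(p)<\infty$ be the length of this interval. Its right endpoint is fixed, and $F$ equals $p/2$ at its left endpoint. So (4) gives $p\,l(p)\to0$ as $p\to0$.

Fix $p_0\in(0,1/2)$. The product $\sigma_m(p)|I_m(p)|$ is at most $p\,l(p)$ for $p\le p_0$, and at most $l(p_0)/\sqrt m$ for $p\ge p_0$. Let $m\to\infty$ and then $p_0\to0$. ∎

**Proof of Theorem 2.** The upper bound in (5) is Proposition 1(a).

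For the lower bound, let $p=(F(z_0)+F(z_1))/2$. For large $m$, the Lipschitz property gives $|I_m(p)|\ge\sigma_m(p)$, so $\omega(m)\ge V(p)/m$. The right side of (15) is therefore at least $c_F\min\{1,\omega(m)\}$. Taking $m=k$ proves (5). Taking every $m\ge k$, with $n'=\lceil dm\rceil$, proves the lower bound in (6).

For the upper bound in (6), we may assume $\bar\omega(k)<\infty$. Let $4\le m\le k$ and $|r-p|\le\sigma_m(p)/2$. Then $V(r)\ge V(p)/2$, so
$$\sigma_k(r)\ge\tfrac12\sigma_k(p)\ge\tfrac12\sqrt{m/k}\ \sigma_m(p).$$
Apply Lemma 1, with $k$ in place of $m$, to any two points of $I_m(p)$. Either case gives $\sigma_m(p)|I_m(p)|\le16(k/m)\bar\omega(k)$. Hence
$$\bar\omega(k/\log k)\le16\,\bar\omega(k)\log k.$$
The upper bound in (5) is nonincreasing in $n$, and the risk never exceeds 1. This proves (6). ∎

**Proof of Remark 1.** In the hard distribution, multiply the first two coordinates of each block by a large number $K$. In the variables of Lemma 3, the penalty on a block becomes $\alpha\{(a^2+b^2)/K^2+t^2\}$.

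Work on the event where Lemma 3 applies. Given $\eta>0$, choose $(a',b')$ with $L(a',b',0)\le\inf L(\cdot,\cdot,0)+\eta$. If the penalized minimizer has $t>0$, comparing it with $(a',b',0)$ gives
$$ct+\alpha t^2\le\eta+\alpha(a'^2+b'^2)/K^2.$$
Hence $t\le\max\{\eta/c,\sqrt{a'^2+b'^2}/K\}$ for every $\alpha>0$.

There are finitely many possible samples. So we can choose $\eta$ and then $K$ such that $t(u_A-z_A)\le\delta/2$ throughout this event. As $F$ is 1-Lipschitz, the fitted probability at $u_A$ exceeds that at $z_A$ by at most $\delta/2$. The bound of Proposition 2 thus holds after division by 4. ∎

### B.3 Technical Lemmas

**Lemma 4 (Standard VC Bounds).**

*(a) [20, 24] Fix $x_1,\dots,x_N\in\mathbb R^d$ and $b_1,\dots,b_N\in[-\infty,\infty]$, with $N\ge d$. As $\theta$ varies, the vector $(\mathbf 1\{\theta^Tx_i\ge b_i\})_{i\le N}$ takes at most $(eN/d)^d$ values. The same holds for strict inequalities.*

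*(b) [4, Theorem 5.1] Let a family of sets have at most $S$ traces on any $2n$ points. Let $P_n$ be the empirical measure of $n$ draws from $P$, and let $\varepsilon=(\log S+\log(4/\eta))/n$. With probability at least $1-\eta$, every set $E$ in the family satisfies $P(E)-P_n(E)\le2\sqrt{P(E)\varepsilon}$, and hence $P(E)\le2P_n(E)+4\varepsilon$.*

## C Proofs for Efficiency with a Convexity Constraint

**Proof of Theorem 3.** Write $r=w/w_*$ and $\iota=F'^2/V(F)$. Evaluating both functions at $Z$,
$$\mathbf I=\mathbb E[\iota XX^T],\qquad\mathbf H=\mathbb E[r\iota XX^T],\qquad\mathbf G=\mathbb E[r^2\iota XX^T].$$
We have $w_*F=h$ and $w_*(1-F)=\rho$. So $w$ is admissible exactly when $rh$ is nondecreasing and $r\rho$ is nonincreasing.

*Lower bound.* For $s<t$, admissibility gives $r(t)/r(s)\ge h(s)/h(t)$ and $r(s)/r(t)\ge\rho(t)/\rho(s)$. By continuity of $h$ and $\rho$, the ratio $\sup r/\inf r$ over the interior of $J$ is at least $R$.

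Take any two interior points $s,t$. Let $X$ be uniform on $(1,0,\pm c_1)$ and $(0,1,\pm c_2)$, with $\theta_*=(s,t,0)$. If $d>3$, add the remaining basis vectors to the support and set the corresponding entries of $\theta_*$ to $s$. All three matrices are diagonal.

Choose $c_1,c_2$ so that the two pairs of points contribute $1/r(s)$ and $1/r(t)$ to $\mathbf I_{33}$. Then $\mathbf H_{33}=2$ and $\mathbf G_{33}=r(s)+r(t)$. Therefore
$$\mathbf I_{33}\,(\Sigma_w)_{33}=\frac{(r(s)+r(t))^2}{4\,r(s)\,r(t)}.$$
The supremum of this over $s,t$ is at least $(1+R)^2/(4R)$.

*Upper bound.* The function
$$w^\circ(t)F(t)=\max_{s\in J}\min\Big\{h(s),\ \rho(s)\frac{F(t)}{1-F(t)}\Big\}$$
is nondecreasing. In the same way, $w^\circ(1-F)$ is nonincreasing. So $w^\circ$ is admissible.

The minimum in the definition of $w^\circ$ is attained by its first entry when $s\le t$, and by its second when $s\ge t$. Hence
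$$r(t)=\max\Big\{\max_{s\le t}\frac{h(s)}{h(t)},\ \max_{s\ge t}\frac{\rho(s)}{\rho(t)}\Big\}\in[1,R].$$
From $(r-1)(R-r)\ge0$ we get $\mathbf G\preceq(1+R)\mathbf H-R\,\mathbf I$. Change coordinates so that $\mathbf I$ is the identity. Then
$$\Sigma_{w^\circ}\preceq(1+R)\mathbf H^{-1}-R\,\mathbf H^{-2}.$$
Every eigenvalue of the right side is at most $\max_x\{(1+R)x-Rx^2\}=(1+R)^2/(4R)$. ∎

## D Proofs for Application to Robit Regression

**Proof of Proposition 3.** For a distribution function with a positive continuous density,
$$|I_m(p)|=\int_{p-\sigma_m(p)/2}^{p+\sigma_m(p)/2}\frac{dr}{F'(F^{-1}(r))},\tag{16}$$
and $V(p)/2\le V(r)\le3V(p)/2$ on the range of integration.

The Student link is 1-Lipschitz, with $F_\nu'(t)\asymp(1+|t|)^{-\nu-1}$ and $V(F_\nu(t))\asymp(1+|t|)^{-\nu}$. So $F_\nu'\asymp V(F_\nu)^{1+1/\nu}$. For $V(p)\ge1/m$, (16) gives
$$\sigma_m(p)\,|I_m(p)|\asymp V(p)^{-1/\nu}/m.$$
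Hence $\omega(m)\asymp m^{-1+1/\nu}$, and the risk bounds follow from (5).

For the last claim, $J=[-T,T]$ with $T\asymp p^{-1/\nu}$. The hazard rate is increasing on $(-\infty,0]$, and $h(t)\asymp1/(1+t)$ on $[0,\infty)$. Also $\rho(t)=h(-t)$. Therefore $R\asymp T$. ∎

*The other entries of the table.* The logistic and probit links satisfy $F'\ge cV(F)$ for some $c>0$. So (16) gives $\omega(m)=O(1/m)$, and $p=1/2$ gives the matching lower bound.

For a distribution function with bounded support, the lengths $|I_m(p)|$ are uniformly bounded, so $\omega(m)=O(m^{-1/2})$. Taking $p$ to be the height of the plateau gives the matching lower bound.

Under random label flips, $p=F(-\infty)$ lies in $(0,1)$, so $|I_m(p)|=\infty$.

## References

[1] A. Agarwal, S. Kakade, N. Karampatziakis, L. Song and G. Valiant. Least squares revisited: Scalable approaches for multi-class prediction. *ICML*, 2014.

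[2] A. Agarwal, H. Narasimhan, S. Kalyanakrishnan and S. Agarwal. GEV-canonical regression for accurate binary class probability estimation when one class is rare. *ICML*, 2014.

[3] P. Auer, M. Herbster and M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

[4] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

[5] A. Buja, W. Stuetzle and Y. Shen. Loss functions for binary class probability estimation and classification: Structure and applications. Technical report, University of Pennsylvania, 2005.

[6] C. Croux, C. Flandre and G. Haesbroeck. The breakdown behavior of the maximum likelihood estimator in the logistic regression model. *Statistics & Probability Letters*, 60, 2002.

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, Volume II. Wiley, second edition, 1971.

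[8] O. Feng, Y.-C. Kao, M. Xu and R. Samworth. Optimal convex M-estimation via score matching. arXiv:2403.16688, 2024.

[9] Y. Feng, S. Zhou, X. Guo and L. Kong. Sparse environment-invariant generalized linear model: From statistics to optimization. arXiv:2612.03149, 2026.

[10] L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[11] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. arXiv:1107.3806, 2011.

[12] S. Kakade, A. Kalai, V. Kanade and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NIPS*, 2011.

[13] R. Koenker and J. Yoon. Parametric links for binary choice models: A Fisherian–Bayesian colloquy. *Journal of Econometrics*, 152, 2009.

[14] C. Liu. Robit regression: A simple robust alternative to logistic and probit regression. In *Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives*. Wiley, 2004.

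[15] P. Long and R. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78, 2010.

[16] Y. Mansour, R. Nock and R. Williamson. Random classification noise does not defeat all convex potential boosters irrespective of model choice. *ICML*, 2023.

[17] E. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40, 1934.

[18] J. Pratt. Concavity of the log likelihood. *Journal of the American Statistical Association*, 76, 1981.

[19] M. Reid and R. Williamson. Composite binary losses. *Journal of Machine Learning Research*, 11, 2010.

[20] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13, 1972.

[21] H. Taheri, R. Pedarsani and C. Thrampoulidis. Sharp asymptotics and optimal performance for inference in binary models. *AISTATS*, 2020.

[22] J. Tukey. Approximate weights. *Annals of Mathematical Statistics*, 19, 1948.

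[23] T. van Erven, P. Grünwald, N. Mehta, M. Reid and R. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16, 2015.

[24] R. Wenocur and R. Dudley. Some special Vapnik–Chervonenkis classes. *Discrete Mathematics*, 33, 1981.

[25] B. Zadrozny and C. Elkan. Transforming classifier scores into accurate multiclass probability estimates. *KDD*, 2002.
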